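# Sequential Strict Complementarity without Constraint Qualifications in Separable Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimizer of a cone-constrained convex program with closed data in reflexive Banach spaces is characterized, with no constraint qualification, by a sequence of multipliers and $\varepsilon_n$-subgradients. We prove that in separable spaces this sequence can always be chosen strictly complementary in an asymptotic sense. After division by $\varepsilon_n$, the multipliers are bounded precisely on the face generated by the solution set, their upper limit obeys an exact formula, and they tend to infinity off the closure of that face. Before division, they tend to infinity off the closure of the face generated by the feasible points of finite cost. Without separability the same holds on any prescribed separable subspace. In finite dimensions, and for continuous objectives, the divergent part of a multiplier sequence can be chosen independently of the objective. Examples show that separability and the upper limit cannot be dispensed with.

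**Key words:** sequential optimality conditions, $\varepsilon$-subdifferentials, strict complementarity, minimal faces, convex optimization.

## 1. Introduction

We study the convex program

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C,\quad -g(x)\in S.$$

Throughout, $X$ and $Z$ are real reflexive Banach spaces, $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The function $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The mapping $g:X\to Z$ is $S$-convex, and $\lambda g:=\lambda\circ g$ is lower semicontinuous for each $\lambda\in S^+$.

Let $a\in\operatorname{dom}f$ be feasible. A *multiplier sequence at $a$* consists of positive numbers $\varepsilon_n\to0$ and functionals satisfying

$$\begin{gathered}\lambda_n\in S^+,\quad u_n\in\partial_{\varepsilon_n}f(a),\quad v_n\in\partial_{\varepsilon_n}(\lambda_ng)(a),\quad w_n\in N_C^{\varepsilon_n}(a),\\ \|u_n+v_n+w_n\|\le\varepsilon_n,\qquad |(\lambda_ng)(a)|\le\varepsilon_n.\end{gathered}\tag{1.1}$$

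Such a sequence exists exactly when $a$ is a minimizer. With weak* convergence of $u_n+v_n+w_n$, this is the main theorem of Jeyakumar, Wu, Lee and Dinh [13, Theorem 3.2], which continues [9, 12, 19]. Boţ, Csetnek and Wanka [3] obtained norm convergence for general perturbation functions. Correa, Hantoute and López [5] determined when the underlying sum rule holds in a nonreflexive space. In $\mathbb R^n$ the limit can also be taken along a line [11].

These refinements concern the way in which stationarity is approached. They give no lower bounds on the multipliers. In linear programming, the Goldman–Tucker theorem [8] provides a multiplier that is positive on every constraint which is active on the whole solution set. This strict complementarity fails for the problem of minimizing $x^2$ subject to $x\le0$, and it fails for semidefinite programs [1].

We show that a sequential form of it needs neither polyhedrality nor a constraint qualification. Let $F_0$ and $F_1$ be the faces of $S\times C$ generated by the solutions and by the feasible points in $\operatorname{dom}f$, respectively. Put

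$$\Delta_n(s,z)=\lambda_n(s)+w_n(a-z),\qquad (s,z)\in S\times C.$$

If $X$ and $Z$ are separable, every minimizer has a multiplier sequence for which

$$\begin{aligned}&\Delta_n/\varepsilon_n\ \text{ is bounded exactly at the points of }F_0,\\ &\Delta_n/\varepsilon_n\to+\infty\ \text{ off }\operatorname{cl}F_0,\qquad \Delta_n\to+\infty\ \text{ off }\operatorname{cl}F_1.\end{aligned}$$

Theorem 3.1 also computes $\limsup\Delta_n/\varepsilon_n$ at every point. In nonseparable spaces it gives these conclusions on any prescribed separable subspace, so it contains [13, Theorem 3.2] in full. For finitely many scalar constraints, one sequence thus distinguishes the constraints that are slack at some solution, those that are slack only at nonoptimal feasible points in $\operatorname{dom}f$, and the remaining ones.

Comparing a multiplier with the duality gap is an idea from interior-point methods [7]. For finite-dimensional conic programs, central paths and self-dual embeddings yield maximally complementary solutions [6, 15], and a single parametric path finds the minimal face of a spectrahedron [18]. Those arguments rely on barrier functions. The face $F_1$ is the object sought by the iterated facial reduction of Borwein and Wolkowicz [2]. To our knowledge, the conclusions above have not been established for the general problem (P), where the sets may have empty interior and the faces may be neither exposed nor closed.

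We obtain two further results for separable spaces. First, $\Delta_n/\varepsilon_n$ can be made to converge everywhere to the indicator function of $F_0$ if and only if $F_0$ is closed. Second, under a closedness assumption that is automatic in finite dimensions, multiplier sequences for continuous objectives can be chosen to converge after one sequence, depending only on the constraints, is subtracted.

Section 2 contains the separation and covering lemmas and describes the two faces. Section 3 proves the optimality conditions, gives examples and treats conic programs.

## 2. Preliminaries

We write $B$ for the closed unit ball of $X$, and $A=C\cap g^{-1}(-S)$ for the feasible set. The indicator and support functions of a set $K$ are $\delta_K$ and $\sigma_K$, and $h^*$ is the conjugate of $h$. For $a\in\operatorname{dom}h$,

$$\partial_\varepsilon h(a)=\{u: h^*(u)+h(a)-u(a)\le\varepsilon\},$$

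and $N_C^\varepsilon(a)=\partial_\varepsilon\delta_C(a)$. We use the conventions $1/0=+\infty$ and $1/\infty=0$.

Let $\Omega\subset D$ be closed convex subsets of a reflexive space $W$, with $0\in\Omega$. The set

$$\Phi(\Omega,D)=\{\zeta\in\Omega: -t\zeta\in D\text{ for some }t>0\}$$

is convex. For $\omega\in W^*$ we have $\sigma_D(\omega)\ge0$, and

$$\omega\le\sigma_D(\omega)\ \text{ on }\Omega,\qquad \omega(\zeta)\ge-\sigma_D(\omega)/t\ \text{ if }t>0\text{ and }-t\zeta\in D.\tag{2.1}$$

**LEMMA 2.1.** *Let $K_1,\dots,K_m$ be bounded closed convex subsets of $\Omega\setminus\Phi(\Omega,D)$, and let $\eta,R>0$. Then some $\omega\in W^*$ satisfies $\sigma_D(\omega)\le\eta$ and $\omega\le-R$ on $K_1\cup\dots\cup K_m$.*

*Proof.* We may discard empty sets. Put $t=\eta/(m(R+\eta))$. The weakly compact convex set $-tK_j$ misses $D$, so strict separation gives $\omega_j$ with

$$0\le\sigma_D(\omega_j)<-t\max_{K_j}\omega_j.$$

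Scale $\omega_j$ so that $\max_{K_j}\omega_j=-(R+\eta)$. Then $\sigma_D(\omega_j)<\eta/m$. The sum $\omega=\sum_j\omega_j$ has $\sigma_D(\omega)\le\eta$, and (2.1) gives $\omega\le-(R+\eta)+\eta$ on each $K_j$. □

**LEMMA 2.2.** *Let $Y$ be a separable closed subspace of a reflexive space $W$. Let $H\subset Y$ be closed and convex, and let $F\subset W$ be convex. There are bounded closed convex sets $K_1,K_2,\ldots\subset H\setminus F$, possibly empty, such that every weakly compact subset of $H\setminus\operatorname{cl}F$ is covered by finitely many of them.*

*Proof.* Fix a countable dense subset of $Y^*$. Form the sets

$$\{y\in H:\|y\|\le m,\ \phi(y)\ge c\},$$

with $m\in\mathbb N$, $c\in\mathbb Q$ and $\phi$ in that subset, and keep those that miss $F$.

Let $N\subset H\setminus\operatorname{cl}F$ be weakly compact, and let $m$ bound its norms. Each $y\in N$ can be strictly separated from the bounded closed convex set $\{y'\in Y\cap\operatorname{cl}F:\|y'\|\le m\}$. By boundedness we can use a functional $\phi$ from the dense subset and a rational $c$, so that $\phi(y)>c$ and $\phi<c$ on that set. The corresponding set was kept. Finitely many of the weakly open sets $\{\phi>c\}$ cover $N$. □

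We now fix $a\in A\cap\operatorname{dom}f$ and put

$$M_0=\{x\in A:f(x)\le f(a)\},\qquad M_1=A\cap\operatorname{dom}f.$$

When $a$ is a minimizer, $M_0$ is the solution set. For $i=0,1$, let $F_i=S_i\times C_i$, where

$$\begin{aligned}S_i&=\{s\in S: g(x)+ts\in-S\text{ for some }x\in M_i,\ t>0\},\\ C_i&=\{z\in C: x+t(x-z)\in C\text{ for some }x\in M_i,\ t>0\}.\end{aligned}$$

These are the smallest faces of $S$ and $C$ that contain $-g(M_i)$ and $M_i$. They are closed in finite dimensions, but not in general.

For $(s,z)\in S\times C$, let $\tau_i(s,z)\in[0,+\infty]$ be the supremum of those $t\ge0$ for which some $x$ satisfies

$$\|x-a\|\le1,\quad f(x)\le f(a)+i,\quad g(x)+ts\in-S,\quad x+t(a-z)\in C.\tag{2.2}$$

If $a$ is a minimizer, $\tau_0(s,a)$ measures the greatest slack in the direction $s$ among the solutions in $a+B$.

To apply Lemma 2.1 to (P), let $W=X\times\mathbb R\times X\times Z\times X$ and

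$$\Omega=\{(x-a,\ r-f(a),\ y-a,\ p,\ z-a): f(x)\le r,\ p\in g(y)+S,\ z\in C\}.$$

This convex set contains $0$. It is closed, because $p\in g(y)+S$ means that $(\lambda g)(y)\le\lambda(p)$ for all $\lambda\in S^+$. It also contains the points

$$\zeta_0=(0,1,0,0,0),\qquad \zeta(s,z)=(0,0,0,s,z-a)\quad\text{for }(s,z)\in S\times C.$$

Define

$$D_0=\Omega+\{(h,0,h,0,h):h\in B\},\qquad D_1=D_0-\zeta_0.$$

Both sets are convex, and they are closed because $B$ is weakly compact. Moreover $\Omega\subset D_0\subset D_1$.

Write $\omega\in W^*$ as $(u,-\alpha,v,-\lambda,w)$, and set

$$\alpha(\omega)=\alpha=-\omega(\zeta_0),\qquad E(\omega)=\sigma_{D_0}(\omega),\qquad \Delta_\omega(s,z)=\lambda(s)+w(a-z)=-\omega(\zeta(s,z)).$$

Then $\sigma_{D_1}=E+\alpha$, and $\Delta_\omega\ge-E(\omega)$ on $S\times C$ by (2.1). If $E(\omega)$ is finite, then $\alpha\ge0$ and $\lambda\in S^+$. If in addition $\alpha=1$, then

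$$\begin{aligned}E(\omega)={}&[f^*(u)+f(a)-u(a)]+[(\lambda g)^*(v)+(\lambda g)(a)-v(a)]\\&+[-(\lambda g)(a)]+[\sigma_C(w)-w(a)]+\|u+v+w\|.\end{aligned}\tag{2.3}$$

The five terms are nonnegative, and they are the five errors bounded in (1.1). This gives the following normalization rule.

**(N)** *Suppose that $E(\omega_n)\le1$ and $0<\alpha(\omega_n)\to+\infty$. Put $\varepsilon_n=1/\alpha(\omega_n)$. Then $\varepsilon_n\omega_n=(u_n,-1,v_n,-\lambda_n,w_n)$ defines a multiplier sequence, and $\Delta_n/\varepsilon_n=\Delta_{\omega_n}$.*

**LEMMA 2.3.** *Let $(s,z)\in S\times C$ and $i\in\{0,1\}$.*

(a) *If $a$ is a minimizer of (P), then $\zeta_0\notin\Phi(\Omega,D_0)$.*

(b) *$\zeta(s,z)\in\Phi(\Omega,D_i)\iff\tau_i(s,z)>0\iff(s,z)\in F_i$.*

(c) *$\sup\{\Delta_\omega(s,z):E(\omega)\le1\}=1/\tau_0(s,z)$.*

*Proof.* (a) The relation $-t\zeta_0\in D_0$ would give a feasible $x$ with $f(x)\le f(a)-t$.

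(b) By definition, $-t\zeta(s,z)\in D_i$ exactly when (2.2) is solvable. This is the first equivalence.

Suppose that $x$ solves (2.2) with $t>0$, and put $x'=(x+ta)/(1+t)$. This point lies in $C$, being a convex combination of $x+t(a-z)$ and $z$. Convexity gives $g(x')+\frac{t}{1+t}s\in-S$ and $f(x')\le f(a)+i$, so $x'\in M_i$. Also $x'+t(x'-z)=x+t(a-z)\in C$. Hence $(s,z)\in F_i$.

Conversely, let $(s,z)\in F_i$. Choose $x_1,x_2\in M_i$ and a common small $t>0$ such that

$$g(x_1)+ts\in-S,\qquad z_2:=x_2+t(x_2-z)\in C.$$

For small $\theta>0$, the point $x=a+\theta(x_1-a)+\theta(1+t)(x_2-a)$ is a convex combination of $a,x_1,x_2$. It satisfies $\|x-a\|\le1$, $f(x)\le f(a)+i$ and $g(x)+\theta ts\in-S$. Finally,

$$x+\theta t(a-z)=a+\theta(x_1-a)+\theta(z_2-a)\in C.$$

Thus $\tau_i(s,z)\ge\theta t$.

(c) Denote the supremum by $\gamma\in[0,+\infty]$. By the bipolar theorem, for $t>0$ we have $-t\zeta(s,z)\in D_0$ if and only if $t\gamma\le1$. □

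Two classical results will also be needed.

**PROPOSITION 2.1** (Brøndsted–Rockafellar [4]). *Let $h$ be proper, convex and lower semicontinuous on $X$. Let $\beta,\gamma>0$ and $u\in\partial_\beta h(a)$. There are $x\in X$ and $u'\in\partial h(x)$ with $\|x-a\|\le\gamma$ and $\|u'-u\|\le\beta/\gamma$.*

Such a $u'$ belongs to $\partial_{2\beta}h(a)$, since for every $y$

$$h(y)\ge h(x)+u'(y-x)\ge h(a)+u'(y-a)+(u-u')(x-a)-\beta.$$

**PROPOSITION 2.2** (Mosco [17]). *Let $h_n,h$ be proper lower semicontinuous convex functions on a reflexive space. Assume that*

(M1) *$\liminf_k h_{n_k}(\zeta_k)\ge h(\zeta)$ whenever $n_k\uparrow\infty$ and $\zeta_k\to\zeta$ weakly;*

(M2) *each $\zeta$ is the norm limit of points $\zeta_n$ with $\limsup h_n(\zeta_n)\le h(\zeta)$.*

*Then each $\omega$ in the dual space is the norm limit of functionals $\omega_n$ with $\limsup h_n^*(\omega_n)\le h^*(\omega)$.*

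## 3. Strictly Complementary Sequential Conditions

In the following theorem one takes $Y=Z\times X$ when both spaces are separable.

**THEOREM 3.1.** *For the problem (P), let $a\in A\cap\operatorname{dom}f$. Let $Y$ be a separable closed subspace of $Z\times X$, and put $H=(S\times C)\cap Y$. Then $a$ is a minimizer if and only if there is a multiplier sequence at $a$ with the following properties.*

(i) *For every $(s,z)\in H$,*

$$\limsup_{n\to\infty}\frac{\lambda_n(s)+w_n(a-z)}{\varepsilon_n}=\frac1{\tau_0(s,z)}.$$

*These quotients are bounded if and only if $(s,z)\in F_0$.*

(ii) *$\Delta_n/\varepsilon_n\to+\infty$ uniformly on each weakly compact subset of $H\setminus\operatorname{cl}F_0$.*

(iii) *$\Delta_n$ is bounded at each point of $F_1$, and $\Delta_n\to+\infty$ uniformly on each weakly compact subset of $H\setminus\operatorname{cl}F_1$.*

*Proof.* [$\Longrightarrow$] We construct one sequence for each property and add them. The bound $\Delta_\omega\ge-E(\omega)$ prevents any summand from cancelling another.

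On a separable metric space, the supremum of a family of continuous functions equals the supremum of a countable subfamily. Apply this on $H$ to Lemma 2.3(c), and list each member of the subfamily infinitely often. We obtain $\pi_n\in W^*$ with

$$E(\pi_n)\le1,\qquad \limsup_n\Delta_{\pi_n}=1/\tau_0\ \text{ on }H.$$

For $i=0,1$, let $K^i_1,K^i_2,\ldots$ be the sets given by Lemma 2.2 for $H$ and $F_i$. By Lemma 2.3(b), their images under $\zeta(\cdot,\cdot)$ are bounded closed convex subsets of $\Omega\setminus\Phi(\Omega,D_i)$. By Lemma 2.3(a), the same is true of $\{\zeta_0\}$ for $i=0$. Lemma 2.1, applied to $D_0$, therefore gives $\omega_n'$ with

$$E(\omega_n')\le\frac1{2n},\qquad \alpha(\omega'_n)\ge n,\qquad \Delta_{\omega_n'}\ge n\ \text{ on }K^0_1\cup\dots\cup K^0_n.$$

Put $\beta_n=\alpha\big((1-\frac1n)\pi_n+\omega_n'\big)\ge n$. The same lemma, applied to $D_1$, gives $\omega_n''$ with

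$$E(\omega_n'')+\alpha(\omega_n'')\le\frac1{2n},\qquad \Delta_{\omega_n''}\ge n(\beta_n+1)\ \text{ on }K^1_1\cup\dots\cup K^1_n.$$

Let $\omega_n=(1-\frac1n)\pi_n+\omega_n'+\omega_n''$. Then $E(\omega_n)\le1$ and $n\le\alpha(\omega_n)\le\beta_n+1$, so (N) yields a multiplier sequence.

By Lemma 2.3(c) and the bound $\Delta_\omega\ge-E(\omega)$,

$$\Big(1-\frac1n\Big)\Delta_{\pi_n}-\frac1n\ \le\ \frac{\Delta_n}{\varepsilon_n}\ \le\ \frac1{\tau_0}\quad\text{on }H.$$

This proves the formula in (i). The rest of (i) follows from $\Delta_n/\varepsilon_n\ge-1$ and Lemma 2.3(b).

For $j\le n$ we have $\Delta_n/\varepsilon_n\ge n-1$ on $K^0_j$, and

$$\Delta_n\ge\varepsilon_n\big(n(\beta_n+1)-1\big)\ge n-1\quad\text{on }K^1_j.$$

The covering property in Lemma 2.2 now gives both divergence statements. If $(s,z)\in F_1$, then $-t\zeta(s,z)\in D_1$ for some $t>0$, and (2.1) gives

$$-\varepsilon_n\le\Delta_n(s,z)\le(1+\varepsilon_n)/t.$$

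This completes the proof of (iii).

[$\Longleftarrow$] Only (1.1) is needed. For $x\in A$,

$$f(x)-f(a)\ge u_n(x-a)-\varepsilon_n,\qquad 0\ge v_n(x-a)-2\varepsilon_n,\qquad 0\ge w_n(x-a)-\varepsilon_n.$$

Hence $f(x)-f(a)\ge-\varepsilon_n(4+\|x-a\|)$, and the right-hand side tends to zero. □

*Remark 3.1.* The value in (i) is the largest possible. In the sequence just constructed, the five errors in (2.3) have sum at most $\varepsilon_n$. By Lemma 2.3(c), every sequence with that property satisfies $\Delta_n/\varepsilon_n\le1/\tau_0$. For an arbitrary multiplier sequence the bound is $5/\tau_0$, so $\Delta_n=O(\varepsilon_n)$ at each point of $F_0$.

*Remark 3.2.* For a solvable linear program in $\mathbb R^d$, with $C=X$ and $S=\mathbb R^m_+$, Hoffman's bound [10] places $\lambda_n$ within $O(\varepsilon_n)$ of an exact multiplier. By (ii), for large $n$ this multiplier is positive on every constraint that is active at all solutions. This recovers the Goldman–Tucker theorem.

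One may also ask that the quotients tend to zero on $F_0$. The next theorem determines exactly where they can then tend to infinity.

**THEOREM 3.2.** *Let $a\in\operatorname{dom}f$ be a minimizer of (P), and let $Q\subset S\times C$. The following are equivalent.*

(a) *Some multiplier sequence at $a$ satisfies $\Delta_n/\varepsilon_n\to0$ on $F_0$ and $\Delta_n/\varepsilon_n\to+\infty$ on $Q$, pointwise.*

(b) *$Q$ is covered by countably many closed convex sets that miss $F_0$.*

*If $X$ and $Z$ are separable, these statements hold for $Q=(S\times C)\setminus\operatorname{cl}F_0$. In that case they hold for $Q=(S\times C)\setminus F_0$ if and only if $F_0$ is closed.*

*Proof.* If (a) holds, the sets

$$H_m=\{y\in S\times C:\Delta_n(y)\ge\varepsilon_n\text{ for all }n\ge m\}$$

are closed and convex, miss $F_0$ and cover $Q$.

Suppose that (b) holds. Intersecting with $S\times C$ and with balls, we cover $Q$ by bounded closed convex sets $K_j\subset(S\times C)\setminus F_0$. Lemmas 2.1 and 2.3 give $\omega_n$ with

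$$E(\omega_n)\le n^{-2},\qquad\alpha(\omega_n)\ge n,\qquad\Delta_{\omega_n}\ge n\ \text{ on }K_1\cup\dots\cup K_n.\tag{3.1}$$

On $F_0$ we have $-n^{-2}\le\Delta_{\omega_n}\le n^{-2}/\tau_0$. Thus (N) yields (a).

In separable spaces, Lemma 2.2 gives (b) for the complement of $\operatorname{cl}F_0$. It remains to show that $F_0$ is closed if (a) holds for the complement of $F_0$. In that case $\operatorname{cl}F_0$ is covered by the sets $H_m$ together with the closed sets

$$H_m'=\{y\in S\times C:\Delta_n(y)\le\varepsilon_n\text{ for all }n\ge m\}\subset F_0.$$

By Baire's theorem, one of these contains a nonempty relatively open subset $U$ of $\operatorname{cl}F_0$. It cannot be an $H_m$, because $H_m$ misses the dense subset $F_0$. Hence $U\subset F_0$.

Take $y_0\in U$ and $y\in\operatorname{cl}F_0$. For small $\theta>0$ we have $y_0+\theta(y-y_0)\in U$. Since $\Delta_n$ is affine, $\Delta_n(y)/\varepsilon_n\to0$, and so $y\in F_0$. □

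Strict complementarity can also be combined with exact subgradients at nearby points, which strengthens [13, Corollary 3.1].

**COROLLARY 3.1.** *In Theorem 3.2(a) one can require in addition that $u_n\in\partial f(x_n)$, $v_n\in\partial(\lambda_ng)(y_n)$ and $w_n\in N_C(z_n)$, where $x_n,y_n,z_n\to a$ in norm.*

*Proof.* In the sequence obtained from (3.1), each of the five errors is at most $\beta=\varepsilon_n/n^2$. Apply Proposition 2.1 with $\gamma=1/n$ to $f$, $\lambda_ng$ and $\delta_C$. Each functional moves by at most $\varepsilon_n/n$ and remains a $2\beta$-subgradient at $a$. Thus (1.1) holds for $n\ge4$, and we discard the first three terms. The quotient $\Delta_n(s,z)/\varepsilon_n$ changes by at most $\|a-z\|/n$. □

We turn to continuous objectives. For finite-dimensional conic linear programs, Lourenço, Muramatsu and Tsuchiya [14] build nearly optimal points by adding multiples of facial reduction directions to a solution of a relaxed problem. The uniform divergence obtained from Lemmas 2.1 and 2.2 allows one additive correction to serve all objectives. Put $Ix=(x,0,x)$ and

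$$\Gamma=\{(y,p,z)\in X\times Z\times X:p\in g(y)+S,\ z\in C\},$$

$$L=\{\zeta: t\zeta\text{ and }-t\zeta\text{ lie in }\Gamma-I(X)\text{ for some }t>0\}.$$

If $A\ne\emptyset$, then $L$ is a linear subspace containing $I(X)$.

**THEOREM 3.3.** *Let $X$ and $Z$ be separable and $A\neq\emptyset$. Assume that $L$ is closed, as it is when $X$ and $Z$ are finite dimensional. There is a sequence $(\bar v_n,\bar\lambda_n,\bar w_n)$, depending only on $g$, $S$ and $C$, with the following property.*

*For every continuous convex $f:X\to\mathbb R$, a point $a\in A$ is a minimizer of (P) if and only if it has a multiplier sequence in which $u_n=u\in\partial f(a)$ is constant and*

$$(v_n-\bar v_n,\ \lambda_n-\bar\lambda_n,\ w_n-\bar w_n)\quad\text{converges in norm.}$$

*Proof.* Fix $a_0\in A$, and let $\Omega'=\Gamma-Ia_0$ and $D'=\Omega'+I(B)$. These sets are closed and convex. Since $D'$ and $\Gamma-I(X)$ generate the same cone,

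$$\Phi':=\Phi(\Omega',D')=\Omega'\cap L.$$

Lemmas 2.1 and 2.2 give $\bar\omega_n=(\bar v_n,-\bar\lambda_n,\bar w_n)$ such that $\sigma_{D'}(\bar\omega_n)\to0$ and $\bar\omega_n\to-\infty$ uniformly on weakly compact subsets of $\Omega'\setminus\operatorname{cl}\Phi'$. In particular $\|I^*\bar\omega_n\|\to0$, and (2.1) shows that $\bar\omega_n\to0$ on $\Phi'$.

We check Proposition 2.2 for $h_n=\delta_{\Omega'}-\bar\omega_n$ and $h=\delta_{\operatorname{cl}\Phi'}$. For (M1), it suffices to consider $\zeta_k\in\Omega'$. If their weak limit lies in $\operatorname{cl}\Phi'$, use $h_n\ge-\sigma_{D'}(\bar\omega_n)$. Otherwise a tail of the sequence, together with its limit, is a weakly compact subset of $\Omega'\setminus\operatorname{cl}\Phi'$, and $h_{n_k}(\zeta_k)\to+\infty$. Condition (M2) holds on $\Phi'$ with constant sequences, on its closure by diagonalization, and trivially elsewhere. Consequently every $\omega$ is the norm limit of functionals $\omega_n$ with

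$$\limsup_n\sigma_{\Omega'}(\bar\omega_n+\omega_n)\le\sigma_{\Phi'}(\omega).\tag{3.2}$$

Now let $a$ be a minimizer. Since $f$ is continuous, some $u\in\partial f(a)$ satisfies $u(x-a)\ge0$ on $A$. The function

$$\varphi(\zeta)=\inf\{u(x-a):Ix+\zeta\in\Gamma\},\qquad\zeta\in L,$$

is convex, vanishes at $0$ and is bounded above on $D'\cap L$. This last set is closed, convex and absorbing in the Banach space $L$, so it is a neighbourhood of $0$ there. Hence $\varphi$ has a continuous subgradient at $0$. Extend it to a continuous functional $\omega$ on $X\times Z\times X$. Then

$$\omega(\zeta)\le u(x-a)\quad\text{whenever }\zeta\in L\text{ and }Ix+\zeta\in\Gamma.$$

Taking $\zeta=I(a-x)$ gives $I^*\omega=-u$. Let $b=I(a-a_0)\in\Phi'$. Taking $x=a$ and $\zeta\in\Phi'-b$ gives $\sigma_{\Phi'}(\omega)=\omega(b)$.

Choose $\omega_n$ as in (3.2), and put $(v_n,-\lambda_n,w_n)=\bar\omega_n+\omega_n$. Then $\|u+v_n+w_n\|\to0$ and

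$$0\le\sigma_{\Gamma-Ia}(\bar\omega_n+\omega_n)=\sigma_{\Omega'}(\bar\omega_n+\omega_n)-(\bar\omega_n+\omega_n)(b)\to0.$$

For large $n$, therefore, $\lambda_n\in S^+$, and this support function is the sum of the three middle terms of (2.3). After changing finitely many terms, we obtain (1.1) for suitable $\varepsilon_n\to0$. The converse was proved in Theorem 3.1. □

*Remark 3.3.* The assumption on $L$ cannot simply be omitted. Let $X=Z=C=\ell^2$ and $S=\{0\}$, and let $g=T$ be compact, linear and injective. The origin is a minimizer both for $f=0$ and for $f=c$, for any $c\in X^*$. If the difference of the two sequences $\lambda_n$ converged, then $c$ would lie in the range of $T^*$. That range is a proper subspace.

**EXAMPLE 3.1.** In Euclidean $\mathbb R^3$, with $C=X$ and $S=\mathbb R^3_+$, take

$$\text{Minimize } x_1+x_2^2\quad\text{subject to } x_1^2\le0,\quad x_2\le0,\quad x_3\le0.$$

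All three constraints are active at the minimizer $a=0$, and no exact multiplier exists. The conditions of [13] hold with $\lambda_n=(n,0,0)$, which does not distinguish the second constraint from the third. A sequence as in Theorem 3.1 is

$$\varepsilon_n=n^{-2},\quad\lambda_n=(n^2,n^{-1},n^{-2}),\quad u_n=(1,-n^{-1},0),\quad v_n=(-1,n^{-1},n^{-2}),\quad w_n=0.$$

Here $\Delta_n/\varepsilon_n=n^4s_1+ns_2+s_3$. The three scales correspond to $S_0=\{0\}\times\{0\}\times\mathbb R_+$ and $S_1=\{0\}\times\mathbb R^2_+$.

If $x_2^2$ is replaced by $x_2^{2k}$, then (1.1) forces the second component of $\lambda_n$ to be $O(\varepsilon_n^{1-1/(2k)})$. Thus the divisor $\varepsilon_n$ in Theorem 3.1(ii) cannot be replaced by $\varepsilon_n^\kappa$ for any fixed $\kappa<1$.

**EXAMPLE 3.2.** The upper limit in Theorem 3.1(i) cannot be replaced by a limit. Let $X=C=\mathbb R$, $f=0$, $Z=\ell^2$, $S=\ell^2_+$ and $g\equiv-b$, where $b_j=4^{-j}$. Then $S_0$ consists of those $s\ge0$ for which $s_j/b_j$ is bounded.

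For any multiplier sequence, the numbers $p_{nj}=\lambda_{n,j}b_j/\varepsilon_n\ge0$ satisfy $\sum_jp_{nj}\le1$. We choose recursively indices $j_1<j_2<\cdots$, infinite sets $\mathbb N=N_0\supset N_1\supset\cdots$ and increasing $n_k\in N_k$ such that

$$p_{nj_k}\le4^{-k}\quad\text{for }n\in N_k\cup\{n_1,\dots,n_{k-1}\}.$$

At step $k$, all large $j$ satisfy this bound for $n_1,\dots,n_{k-1}$. Fix $4^k$ such indices, all beyond those already chosen. For each $n$ at least one of them satisfies the bound, so one of them does so for infinitely many $n\in N_{k-1}$. This defines $j_k$ and $N_k$.

It follows that $p_{n_ij_k}\le4^{-k}$ for all $i$ and $k$. Let $s_{j_k}=2^kb_{j_k}$, and let the other coordinates of $s$ vanish. Then $s\in S\setminus S_0$, but $\lambda_{n_i}(s)/\varepsilon_{n_i}\le1$ for every $i$.

Separability of $Y$ is also needed. Take instead $Z=\ell^2(\Lambda)$ with $\Lambda$ uncountable, its positive cone $S$, and $g=0$. Then $S_0=\{0\}$, yet all members of any sequence $\lambda_n$ vanish at some common unit coordinate vector.

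We end with the conic program

$$(CCP)\qquad\text{Minimize } f(x)\quad\text{subject to } x\in C,\quad Tx=b,$$

where $C$ is a closed convex cone and $T:X\to Z$ is bounded and linear. Put $g(x)=Tx-b$, $S=\{0\}$ and $q_n=-w_n$. Conditions (1.1) become

$$u_n\in\partial_{\varepsilon_n}f(a),\quad q_n\in C^+,\quad\|u_n+T^*\lambda_n-q_n\|\le\varepsilon_n,\quad q_n(a)\le\varepsilon_n,\quad 0<\varepsilon_n\to0.\tag{3.3}$$

For the positive cone of $L^p$, strict complementarity holds almost everywhere.

**COROLLARY 3.2.** *Let $X=L^p(\mu)$, where $\mu$ is finite and $1<p<\infty$, and let $C=L^p_+(\mu)$. If $a\in\operatorname{dom}f$ is a minimizer of (CCP), there are a minimizer $\bar x$ and sequences satisfying (3.3) such that*

$$q_n/\varepsilon_n\to0\ \text{ a.e. on }\{\bar x>0\},\qquad q_n/\varepsilon_n\to+\infty\ \text{ a.e. on }\{\bar x=0\}.$$

*Proof.* Take minimizers $x_k$ for which $\mu\{x_k>0\}$ tends to its supremum over the solution set. Let $\bar x$ be a norm convergent convex series of the $x_k$ with positive weights. Then $\bar x$ is a minimizer. By convexity and maximality, every minimizer vanishes a.e. on $U=\{\bar x=0\}$, and so does every element of $C_0$.

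We may therefore use (3.1) and (N) with

$$K_j=\{0\}\times\Big\{z:0\le z\le1,\ \int_Uz\,d\mu\ge2^{-j}\Big\}.$$

Since $(0,\bar x)\in F_0$, we get $q_n(\bar x)/\varepsilon_n\le n^{-2}(1+1/\tau_0(0,\bar x))$. This bound is summable, which gives the first limit.

Let $U_n$ be the subset of $U$ on which $q_n/\varepsilon_n\le\sqrt n$. If $\mu(U_n)\ge2^{-n}$, then $(0,1_{U_n})\in K_n$, and so

$$n\le q_n(1_{U_n})/\varepsilon_n\le\sqrt n\,\mu(U).$$

This is impossible for large $n$. The Borel–Cantelli lemma gives the second limit. □

Our last consequence extends a familiar uniqueness criterion for linear programs (compare [16]).

**COROLLARY 3.3.** *In (CCP), let $X$ be separable, $f$ continuous and linear, and $a$ feasible. Put $C_a=\{z\in C:a-tz\in C\text{ for some }t>0\}$. Then $a$ is the unique minimizer if and only if both of the following hold.*

(a) *$T$ is injective on $C_a-C_a$.*

(b) *There are sequences satisfying (3.3) for which $q_n(z)/\varepsilon_n$ is unbounded at every $z\in C\setminus C_a$.*

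*Proof.* [$\Longrightarrow$] Here $C_0=C_a$, so (b) follows from Theorem 3.1(i) with $Y=\{0\}\times X$. If $h\in C_a-C_a$ and $Th=0$, then $a\pm th$ are feasible for small $t>0$. Since $f$ is linear, both points are minimizers, and hence $h=0$.

[$\Longleftarrow$] By (3.3), $a$ is a minimizer. For any minimizer $x$, Remark 3.1 gives $q_n(x)=O(\varepsilon_n)$, so $x\in C_a$ by (b). Then $x-a\in(C_a-C_a)\cap\ker T$, and (a) gives $x=a$. □
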